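# What the Channel Scores of RARTS Measure: Network Splitting as Basis Pursuit on the Train–Validation Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed architecture search (RARTS) trains two networks on two halves of the data, ties their weights by a quadratic penalty, and prunes the channels whose shared scores come out small. We ask what these scores measure. For the three-step iteration with decaying learning rates, we show that in the long run they measure the disagreement between the two networks. The penalty drives the scores upward until it no longer constrains the filters. For analytic nonconvex losses with bounded filters, each squared score, divided by the square root of the training time, converges to a fixed multiple of the distance between the two filters of its channel. For convex losses with an error bound, the iteration exactly solves a group basis pursuit problem: it finds the smallest difference between a training-optimal and a validation-optimal network. No small initialization is needed. In Gaussian linear regression with more samples than channels, we determine the whole limiting ranking and show that it does not depend on the signal.

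## I. INTRODUCTION

A common way to search for the width of a network is to multiply each channel by a learnable score and delete the channels with low scores after training [2], [3]. For a single network there is a simple reason to trust such scores. Gradient flow keeps each score balanced with the kernel that it multiplies [4], so a large score indicates a large filter.

RARTS, proposed by Xue, Qi and Xin [1], learns the scores $\alpha$ with two networks. Weights $w$ are fitted to the training half of the data and weights $y$ to the validation half, and the two are tied by the penalty $\frac\beta2\|y-w\|^2$. The convergence theorem of [1] assumes a coercive objective. In width search this assumption never holds: enlarging a score while shrinking its two kernels preserves both losses and can only lower the penalty. It is therefore not known where the iteration goes, or what its scores say about the channels.

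Our *main contribution* is an answer to this question. Let $t$ be the accumulated learning rate, and let $u_j=\alpha_jw_j$ and $v_j=\alpha_jy_j$ be the filters that the two networks actually apply in channel $j$. Then

$$\alpha_j^2\approx 2\sqrt{\beta t}\;\|v_j-u_j\|.$$

Under the assumptions of Section III-B, we prove the following.

- For any smooth loss, the penalty on the scored channels loses its effect. If the filters stay bounded, the weights merge and the score law holds in time average (Theorem 1).
- For analytic nonconvex losses with bounded filters, the rescaled scores converge. The law holds outside a set of times of density zero, and the objective decays with an explicit leading term (Theorem 2).
- For convex losses with an error bound, $v-u$ converges to a global minimizer of $\sum_j\|v_j-u_j\|$ over all pairs of optimal networks. Boundedness is not assumed (Theorem 3).
- For nondegenerate least squares, the dual certificate of this problem gives the growth exponent of every score (Theorem 4). With Gaussian data, the final ranking is uniformly distributed whatever the signal is (Corollary 1).

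## II. RELATED WORK

### A. Channel scores and implicit sparsity

Du, Hu and Lee [4] derived conservation laws from rescaling symmetry, and Kunin et al. [5] studied how weight decay and finite steps break them. Our starting point is a broken law of this kind. Here the breaking term is the penalty of [1], and it has a fixed sign.

Products of parameters are known to favor sparse solutions. In regression, the $\ell_1$ or group-sparse bias appears as the initialization tends to zero [6], [7]. At a fixed initialization, diagonal linear networks minimize a different, entropy-like function [6]. Biases that persist at every scale are known for separable classification with exponentially tailed losses [8], [9]. Theorem 3 gives exact group-$\ell_1$ minimization at every initial scale for losses that attain their minimum, and the norm acts on the difference of two networks.

Attouch and Czarnecki [10] studied flows in which a prescribed vanishing coupling selects among minimizers. In our setting the algorithm produces the vanishing weights itself, one for each channel, and this turns a quadratic penalty into a norm. The logarithmic term in our Lyapunov function is borrowed from the analysis of reweighted least squares and Physarum dynamics [11].

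### B. Gradient trajectories at infinity

The proof of Thom's gradient conjecture [12] was extended to unbounded semialgebraic trajectories by Grandjean [13], and to all o-minimal structures by Do, Jentzen and Kuckuck [14]. These theorems give a limiting direction for an exact gradient flow. They do not identify it. Theorem 2 treats the discrete alternating iteration and identifies both the scale and the meaning of the limit.

Its proof uses a self-similar energy, as in Giga and Kohn [15], in the role of the control function of [12]. It also uses the Łojasiewicz argument for asymptotically autonomous systems [16]. We know of no earlier analysis of the scores produced by network splitting.

## III. METHODOLOGY

### A. Channel scores and network splitting

Let $w_j$ and $y_j$, $1\le j\le J$, be the disjoint blocks of kernels multiplied by the score $\alpha_j$. Any weights without a score form a block $(w_0,y_0)$, for which we fix $\alpha_0=1$. Put

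$$x_j=(w_j,y_j),\qquad \theta_j=(u_j,v_j)=\alpha_jx_j,\qquad z=(x,\alpha_1,\dots,\alpha_J).$$

For $j\ge1$ put $\delta_j=y_j-w_j$ and $d_j=v_j-u_j=\alpha_j\delta_j$. We call $d$ the *disagreement*. All sums over $j$ run from $1$ to $J$, and $\|d\|_{2,1}=\sum_j\|d_j\|$.

For $\lambda,\beta>0$, the relaxed Lagrangian of [1] is $L=\Phi(\theta)+P$, where

$$\Phi=L_{\rm val}(v)+\lambda L_{\rm tr}(u)+\tfrac\beta2\|v_0-u_0\|^2,\qquad P=\tfrac\beta2\sum_j\|\delta_j\|^2. \tag{1}$$

If every weight is scored, $\Phi$ is the loss of two uncoupled networks. Write $\nabla_j$ for the gradient in $\theta_j$. The chain rule gives

$$\alpha_j\nabla_j\Phi=\beta(\delta_j,-\delta_j)+\nabla_{x_j}L,\qquad \nabla_0\Phi=\nabla_{x_0}L, \tag{2}$$

$$\alpha_j\partial_{\alpha_j}L=\langle\nabla_j\Phi,\theta_j\rangle=\langle x_j,\nabla_{x_j}L\rangle-\beta\|\delta_j\|^2. \tag{3}$$

At a critical point of $L$ with nonzero scores, these force $\delta=0$ and $\nabla\Phi=0$. When every weight is scored, such an equilibrium therefore exists only if the two losses share a critical point.

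### B. The iteration and its balance law

We study the iteration of [1]:

$$\begin{aligned}
w^{k+1}&=w^k-\eta_k\nabla_wL(y^k,w^k,\alpha^k),\\
y^{k+1}&=y^k-\eta_k\nabla_yL(y^k,w^{k+1},\alpha^k),\\
\alpha^{k+1}&=\alpha^k-\eta_k\nabla_\alpha L(y^{k+1},w^{k+1},\alpha^k).
\end{aligned} \tag{4}$$

Let $T_0=1$ and $T_{k+1}=T_k+\eta_k$. Let $z(t)$ be the piecewise linear path with $z(T_k)=z^k$. All quantities below are evaluated along this path. We assume throughout:

- **(A1)** $\Phi\ge0$, and $\nabla\Phi$ is Lipschitz.
- **(A2)** $\alpha_j^0>0$ and $c_j:=(\alpha_j^0)^2-\|x_j^0\|^2>0$ for $1\le j\le J$.
- **(A3)** $T_k\to\infty$ and $0<\eta_k\le\varepsilon T_k^{-r}$ for some $r>2$, where $\varepsilon$ is small enough in terms of $\Phi,\beta,r,z^0$.

Assumption (A3) covers $\eta_k=\eta(k+1)^{-\omega}$ for $2/3<\omega\le1$ and small $\eta$.

If the scores have their own rate $\rho\eta_k$, substitute $\alpha=\sqrt\rho\,\hat\alpha$. Then (A2) becomes $(\alpha_j^0)^2>\rho\|x_j^0\|^2$, and $\sqrt{\beta t}$ in the score law becomes $\sqrt{\rho\beta t}$. So any initialization with positive scores is covered once $\rho$ is small.

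The letter $C$ denotes constants independent of time. Define

$$Q_j(t)=\frac{c_j}{2}+2\beta\int_1^t\|\delta_j\|^2 .$$

**Lemma 1.** *Almost everywhere, $\dot z=-\nabla L(z)+e$, where*

$$\|e\|\le\frac{\|\dot z\|}{2t},\qquad \dot L\le-\tfrac12\|\dot z\|^2,\qquad \|z\|^2\le Ct. \tag{5}$$

*Moreover,*

$$Q_j+\|x_j\|^2\le\alpha_j^2\le Q_j+\|x_j\|^2+c_j. \tag{6}$$

*Proof.* By (A1), there is $C_0$ such that, on every ball $\|z\|\le R$ with $R\ge1$, the gradient $\nabla L$ is $C_0R^2$-Lipschitz and bounded by $C_0R^3$. Put $M=1+\|z^0\|+\sqrt{2L(z^0)}$.

Suppose the descent inequality holds up to $T_k$. Cauchy–Schwarz gives $\|z(t)\|\le M\sqrt t$ for $t\le T_k$. Take $R=2M\sqrt{T_k}$. For small $\varepsilon$ we have $\eta_kC_0R^2\le1/6$. Each of the three steps in (4) then has length at most $R/6$ and stays in the ball.

On $(T_k,T_{k+1})$, each of the three blocks of $-\dot z$ is the corresponding block of $\nabla L$ at a point within $\eta_k\|\dot z\|$ of $z(t)$. Hence

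$$\|e\|\le\sqrt3\,C_0R^2\eta_k\|\dot z\|\le C_1\varepsilon t^{1-r}\|\dot z\|,$$

with $C_1$ independent of $k$ and $\varepsilon$. For $C_1\varepsilon\le1/2$ this gives the first bound in (5). It also gives $\dot L=\langle e-\dot z,\dot z\rangle\le-\frac12\|\dot z\|^2$, which closes the induction.

By (3), the derivative of $\alpha_j^2-\|x_j\|^2$ differs from $2\beta\|\delta_j\|^2$ by at most $2\|z\|\|e\|$. Since $r>2$,

$$\int_1^\infty2\|z\|\|e\|\,dt\le 2MC_1\varepsilon\Big(\int_1^\infty t^{3-2r}dt\Big)^{1/2}\sqrt{2L(z^0)}\le\frac{c_j}2$$

for small $\varepsilon$. This proves (6). ∎

In particular, the scores stay bounded away from zero, $\dot z\in L^2(dt)$, and $L$ decreases to a limit $L_\infty$.

The proof also shows that none of the three steps increases $L$, so only the set $\{\Phi\le L(z^0)\}$ is visited. A coercive $C^2$ loss $\Phi\ge0$ can be altered away from that set so as to satisfy (A1). Our results therefore cover all such losses, and for them $\theta(t)$ is bounded.

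### C. Convergence analysis

We begin with what holds for every loss.

**Theorem 1.** *For all $T\ge1$,*

$$\int_1^T\|\nabla\Phi(\theta)\|^2dt\le C\log(2T). \tag{7}$$

*If $\theta(t)$ is bounded, then $\delta_j\to0$ and*

$$\alpha_j^4=4\beta\int_1^t\|d_j\|^2+O(\sqrt t). \tag{8}$$

*Proof.* By (2), (5) and (6),

$$\|\nabla\Phi\|^2\le C\sum_j\dot Q_j/Q_j+C\|\dot z\|^2.$$

Since $Q_j\le Ct$, integration gives (7).

If $\theta$ is bounded, so is $x$, and (6) gives $0\le\alpha_j^2-Q_j\le C$. Thus

$$\frac{d}{dt}Q_j^2=4\beta\|d_j\|^2-2(\alpha_j^2-Q_j)\dot Q_j.$$

This yields first $Q_j=O(\sqrt t)$ and then (8). If $Q_j\to\infty$, then $\delta_j=d_j/\alpha_j\to0$. Otherwise $\delta_j$ and $\dot\delta_j$ are both square integrable, and again $\delta_j\to0$. ∎

The bound (7) concerns $\Phi$, which contains no coupling of the scored channels. To describe the limit, we introduce

$$\sigma=2\sqrt{\beta t},\qquad \mu=\beta/\sigma,\qquad a_j=\alpha_j^2/\sigma,\qquad s=\log t.$$

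A prime denotes $d/ds=t\,d/dt$.

We use the following inequality of Kurdyka [17]. If $f$ is differentiable and globally subanalytic on a bounded open set, there are $C,\rho_0>0$ and $\vartheta<1$ such that

$$|f|^\vartheta\le C\|\nabla f\|\quad\text{wherever }|f|<\rho_0. \tag{9}$$

No regularity at the boundary is required. By enlarging $\vartheta$ we may take it rational and at least $1/2$.

**Theorem 2.** *Suppose that $\theta(t)$ is bounded and $\Phi$ is real analytic near the closure of this path. Then the limits $\gamma_j=\lim a_j(t)$ exist, and*

$$\sqrt t\,(L-L_\infty)\to\frac{\sqrt\beta}{4}\sum_j\gamma_j. \tag{10}$$

*There is a set $\mathcal E$ with $\int_{\mathcal E}dt/t<\infty$ such that, as $t\to\infty$ outside $\mathcal E$,*

$$\|d_j\|\to\gamma_j\ \text{ for all }j,\qquad \nabla_j\big(\Phi+\mu\|d\|_{2,1}\big)=o(\mu)\ \text{ if }\gamma_j>0. \tag{11}$$

*Proof.* **Step 1: the loss gap is negligible.** By Theorem 1, $x$ and $b:=t^{-1/4}\alpha$ are bounded and $P\to0$. Hence $g:=\Phi(\theta)-L_\infty\to0$.

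Let $K$ be a finite union of closed balls near which $\Phi$ is analytic, and whose interior contains the closure of the path $\theta(t)$. By (9), $|g|\le C\|\nabla\Phi\|^{1+\nu}$ for large $t$, with a rational $\nu\in(0,1]$. For large $T$, Hölder's inequality and (7) give

$$\int_T^{2T}|g|\,dt\le CT^{(1-\nu)/2}\log(2T).$$

Set $\kappa=\nu/8$. Summing over dyadic intervals,

$$\int_T^\infty t^{\kappa-1/2}|g|\,dt\le CT^{-\kappa}. \tag{12}$$

**Step 2: a self-similar energy.** Define

$$W(b,x,t)=\sqrt t\,\big(L(x,t^{1/4}b)-L_\infty\big)+\tfrac18\|b\|^2.$$

Then $\nabla_bW=t^{3/4}\nabla_\alpha L+b/4$ and $\nabla_xW=\sqrt t\,\nabla_xL$. By (3), the penalty cancels from the remaining partial derivative:

$$t\,\partial_tW=\frac{\sqrt t}{2}(g+P)+\frac{\sqrt t}{4}\langle\alpha,\nabla_\alpha L\rangle=\frac{\sqrt t}{2}g+\frac{\sqrt t}{4}\sum_j\langle x_j,\nabla_{x_j}L\rangle.$$

Put $G=(\|\nabla_bW\|^2+t^{3/2}\|\nabla_xL\|^2)^{1/2}$. Then

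$$|t\,\partial_tW|\le\tfrac12\sqrt t\,|g|+Ct^{-1/4}G. \tag{13}$$

Along the path, $b'=-\nabla_bW+t^{3/4}e_\alpha$ and $x'=-t\nabla_xL+te_x$. Young's inequality therefore gives

$$W'\le-G^2+t^{3/4}\|e\|G+|t\,\partial_tW|\le-\tfrac12G^2+h,$$

where

$$h=C\big(t^{1/2+\kappa}|g|+t^{3/2}\|e\|^2+t^{-\kappa}\big).$$

By (5) and (12), $\int_s^\infty h\,ds\le Ct^{-\kappa}$. Since $W\ge0$ along the path, it converges to some $W_\infty$.

**Step 3: finite length.** Regard $W$ as a function of $(b,x,\tau)$, where $\tau=t^{-\kappa}$. For large $R$, consider the bounded open set given by

$$\|b\|<R,\qquad \|x\|<R,\qquad 0<\tau<1,\qquad \theta\in\operatorname{int}K.$$

It contains the path for $t>1$, and $W$ is globally subanalytic on it because $\kappa$ is rational. We have $|\partial_\tau W|=\kappa^{-1}t^\kappa|t\,\partial_tW|$ and $\kappa\le1/8$. So (13) bounds the full gradient of $W$ along the path by $C(G+h)$. By (9), for large $t$,

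$$|W-W_\infty|^\vartheta\le C\min(1,G+h)\le C(G+\sqrt h).$$

Let $H=W-W_\infty+2\int_s^\infty h\,ds$. Then $H\to0$ and $-H'\ge\frac12G^2+h>0$, so $H>0$. Since $\vartheta\ge1/2$,

$$\Big(\int_s^\infty h\,ds\Big)^\vartheta\le Ct^{-\kappa/2}\le C\sqrt h.$$

It follows that $H^\vartheta\le C\sqrt{-H'}$, and hence

$$G\le\sqrt{-2H'}\le C(-H')H^{-\vartheta}.$$

The right side is integrable in $s$. So is $t^{3/4}\|e\|$, by (5). Thus $b'$ is integrable, and $a_j=b_j^2/(2\sqrt\beta)$ converges.

**Step 4: identification of the limit.** The function $F=G+\sqrt t\,|g|$ is integrable in $s$. Choose $s_i\uparrow\infty$ with $\int_{s_i}^\infty F\,ds\le4^{-i}$. Let $\mathcal E$ be the set of times at which $s\ge s_i$ and $F>2^{-i}$ for some $i$. It has finite $ds$-measure, and $F\to0$ outside it.

Outside $\mathcal E$, identity (3) gives

$$\beta\sqrt t\,\|\delta_j\|^2=\frac{b_j^2}{4}-b_j\partial_{b_j}W+\sqrt t\,\langle x_j,\nabla_{x_j}L\rangle\to\frac{\sqrt\beta}{2}\gamma_j.$$

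Hence $\|d_j\|^2=b_j^2\sqrt t\,\|\delta_j\|^2\to\gamma_j^2$, and (10) holds outside $\mathcal E$. The left side of (10) equals $W-\|b\|^2/8$, which converges, so (10) holds without exception.

Finally, (2) reads

$$\nabla_j\Phi=\mu\,(d_j,-d_j)/a_j+O(t^{-3/4}G).$$

Since $\nabla_j\|d_j\|=(-d_j,d_j)/\|d_j\|$, this gives the second part of (11). ∎

Thus the channels with $\gamma_j>0$ satisfy the stationarity condition of a group lasso on the disagreement, with vanishing weight $\mu$. For convex losses we can prove global optimality and remove the exceptional set.

Suppose that $\Phi$ is convex with a nonempty set $S$ of minimizers. Put $D=\{d(\theta):\theta\in S\}$. If every weight is scored, then

$$D=\arg\min L_{\rm val}-\arg\min L_{\rm tr}.$$

We assume that $D$ is closed and that, for some $\nu>0$,

$$\operatorname{dist}(\theta,S)\le C(\Phi(\theta)-\min\Phi)^\nu\quad\text{on }\{\Phi\le L(z^0)\}. \tag{14}$$

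Both conditions hold for least squares of any rank. By Łojasiewicz's inequality, they also hold for every coercive analytic convex loss.

**Theorem 3.** *Under these assumptions, $d(t)$ converges to a solution $\bar d$ of*

$$\Gamma=\min_{d\in D}\ \sum_j\|d_j\|. \tag{15}$$

*Moreover, $a_j\to\|\bar d_j\|$ for every $j$, and $\sqrt t\,(L-\min\Phi)\to\sqrt\beta\,\Gamma/4$.*

*Proof.* Write $g=\Phi-\min\Phi$, $E=g+P$, $Q=\sum_jQ_j$ and $X=\|x\|^2$. Then $E$ is nonincreasing and $\dot Q=4P$. Fix any solution $d^*=d(\theta^*)$ of (15), with $\theta^*\in S$.

**Step 1: a preliminary rate.** By (2), (3) and Lemma 1,

$$\langle\nabla\Phi,\theta\rangle=-\tfrac12(\dot X+\dot Q)+O(\|\dot z\|),$$

$$-\langle\nabla\Phi,\theta^*\rangle=\beta\sum_j\frac{\langle\delta_j,d_j^*\rangle}{\alpha_j}+O(\|\dot z\|).$$

Convexity gives $g\le\langle\nabla\Phi,\theta-\theta^*\rangle$. Since $\alpha_j^2\ge Q_j$,

$$g+\tfrac12(\dot Q+\dot X)\le\sqrt{\beta/2}\,\sum_j\|d_j^*\|\sqrt{\dot Q_j/Q_j}+C\|\dot z\|. \tag{16}$$

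Integrate, and use Cauchy–Schwarz with $Q_j\le Ct$. This gives $\int_1^TE\,dt\le C\sqrt{T\log(2T)}$, so $E(t)\le Ct^{-1/3}$ by monotonicity. Consequently,

$$\int_T^{2T}t^{-1/2}\|\dot z\|\,dt\le\sqrt{2E(T)}\le CT^{-1/6},\qquad \operatorname{dist}(d,D)\le Ct^{-\nu/3},$$

where the second bound uses (14). Both $\sqrt t\,\|\dot z\|$ and $\operatorname{dist}(d,D)$ are therefore integrable in $s$.

**Step 2: a Lyapunov function.** Put $q_j=Q_j/\sigma$, $q=\sum_jq_j$ and $\xi=X/\sigma$. Multiply (16) by $2\sqrt{t/\beta}$ and use

$$\sqrt{2t\dot Q_j/Q_j}\le t\dot Q_j/Q_j+\tfrac12=(\log q_j)'+1.$$

We obtain

$$2\sqrt{t/\beta}\,g+2(q+\xi)'+q+\xi\le\sum_j\|d_j^*\|(\log q_j)'+\Gamma+C\sqrt t\,\|\dot z\|. \tag{17}$$

The definition of $Q_j$ and (6) give

$$q'+\frac q2=\sum_j\frac{\|d_j\|^2}{2a_j},\qquad \sum_ja_j\le q+\xi+\frac C{\sqrt t}. \tag{18}$$

Now define

$$V=2\xi+\sum_j\big(q_j-\|d_j^*\|\log q_j\big).$$

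Subtract the identity in (18) from (17), and then apply the inequality in (18). This yields

$$V'\le\Gamma-\frac12\sum_j\Big(a_j+\frac{\|d_j\|^2}{a_j}\Big)-\frac\xi2-2\sqrt{t/\beta}\,g+C\big(\sqrt t\,\|\dot z\|+t^{-1/2}\big).$$

Complete the square in the sum, and note that $\Gamma-\|d\|_{2,1}\le C\operatorname{dist}(d,D)$. By Step 1, $V'\le-\mathcal R+h$, where $h\ge0$ is integrable in $s$ and

$$\mathcal R=\big|\|d\|_{2,1}-\Gamma\big|+\sum_j\frac{(a_j-\|d_j\|)^2}{2a_j}+\frac\xi2+2\sqrt{t/\beta}\,g.$$

The function $V$ is bounded below. Hence it converges, for every choice of $d^*$, and $\int\mathcal R\,ds<\infty$. Its boundedness also bounds $q_j$, $\xi$ and $a_j$.

**Step 3: convergence of the scores.** Take times $t_i\to\infty$ with $\mathcal R(t_i)\to0$. Along a subsequence, $d(t_i)\to\bar d\in D$ with $\|\bar d\|_{2,1}=\Gamma$. Put $\gamma_j=\|\bar d_j\|$. Along the same subsequence, $\xi\to0$ and $a_j\to\gamma_j$, so $q_j\to\gamma_j$ by (6).

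Choose $d^*=\bar d$. Then $V(t_i)$ tends to the infimum of $V$ over $\xi\ge0$ and $q_j>0$. Since $V$ converges, it tends to this infimum along all times. This forces $\xi\to0$ and $q_j\to\gamma_j$, and hence $a_j\to\gamma_j$.

**Step 4: convergence of the disagreement.** We have

$$\int_1^TP\,dt=\tfrac14Q(T)+O(1)=\big(\tfrac12\sqrt\beta\,\Gamma+o(1)\big)\sqrt T.$$

Also $\int_1^\infty t^{-1/2}g\,dt<\infty$ by Step 2, so $\int_1^Tg\,dt=o(\sqrt T)$. Compare the monotone function $E$ with its averages over $[t/\ell,t]$ and $[t,\ell t]$, and let $\ell\downarrow1$. This gives $\sqrt t\,E\to\sqrt\beta\,\Gamma/4$. In particular,

$$\sum_j\frac{\|d_j\|^2}{a_j}=4\sqrt{t/\beta}\,P\le\Gamma+o(1).$$

So $d$ is bounded, and every cluster point lies in the convex set

$$D_0=\{d\in D:\ d_j=0\text{ whenever }\gamma_j=0\}.$$

Every cluster point also satisfies $\Psi(d):=\sum_{\gamma_j>0}\|d_j\|^2/\gamma_j\le\Gamma$. On $D_0$, the function $\Psi$ is strictly convex and

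$$\Psi(d)\ge\sum_j(2\|d_j\|-\gamma_j)\ge\Gamma=\Psi(\bar d).$$

Thus $\bar d$ is the only cluster point. ∎

Assumption (A2) cannot simply be dropped. With one scalar channel and $\Phi=\frac12(u+1)^2+\frac12(v-1)^2$, we have

$$L=1-\alpha\delta+\tfrac12\alpha^2(w^2+y^2)+\tfrac\beta2\delta^2.$$

Every point with $\alpha=0$, $w=y$ and $2\beta w^2>1$ is a local minimum. There $d=0$, although $D=\{2\}$.

### D. A solvable regression model

Let every weight be scored, and take

$$L_{\rm tr}(u)=\tfrac12\|A_1u-f_1\|^2,\qquad L_{\rm val}(v)=\tfrac12\|A_2v-f_2\|^2,$$

with $\ker A_1\cap\ker A_2=\{0\}$.

For a first example, take two scalar channels, identity matrices, $\lambda=1$, $f_1=(M,-1)$ and $f_2=(M,1)$. The best single network is $(M,0)$, whereas $\bar d=(0,2)$. By Theorem 3, $\alpha_1/\alpha_2\to0$. However large $M$ is, pruning by score eventually removes the only useful channel.

In general, Theorem 3 ranks only the channels in $I=\{j:\bar d_j\ne0\}$. We now rank the others. The set $D$ is affine, with normal space

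$$\mathcal N=\operatorname{range}A_1^\top\cap\operatorname{range}A_2^\top.$$

Optimality in (15) provides a dual certificate $\bar\zeta\in\mathcal N$, with $\|\bar\zeta_j\|\le1$ for all $j$ and $\bar\zeta_j=\bar d_j/\|\bar d_j\|$ on $I$.

**Theorem 4.** *Suppose that no nonzero vector of $\mathcal N$ vanishes on all blocks in $I$. Then, for every channel,*

$$\frac{\log\alpha_j}{\log t}\to\frac{\|\bar\zeta_j\|^2}{4}.$$

*Proof.* The vectors $A_1u$, $A_2v$ and $v-u$ are bounded. So $\theta$ is bounded, and $Q_j\le\alpha_j^2\le Q_j+C$. Put $\zeta_j=d_j/a_j$. Then $\frac12\|\zeta_j\|^2=Q_j'/\alpha_j^2$, and integration gives

$$\log\alpha_j=\frac14\int_0^s\|\zeta_j\|^2ds+O(1). \tag{19}$$

Let $\Pi_i$ be the orthogonal projection onto $\ker A_i$. We have $\Pi_1\nabla_u\Phi=0$ and $\Pi_2\nabla_v\Phi=0$. By (2),

$$\nabla_u\Phi=\mu\zeta+O(\|\dot z\|),\qquad \nabla_v\Phi=-\mu\zeta+O(\|\dot z\|).$$

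Hence $\|\Pi_i\zeta\|\le C\sqrt t\,\|\dot z\|$. Theorem 3 gives $\zeta_j\to\bar\zeta_j$ on $I$. The linear map $\zeta\mapsto(\Pi_1\zeta,\Pi_2\zeta,\zeta_I)$ is injective by hypothesis, so

$$\|\zeta-\bar\zeta\|\le C\sqrt t\,\|\dot z\|+o(1).$$

Since $\int t\|\dot z\|^2ds=\int\|\dot z\|^2dt<\infty$, the average of $\|\zeta_j\|^2$ over $[0,s]$ tends to $\|\bar\zeta_j\|^2$. Now apply (19). ∎

**Corollary 1.** *Take $J<2n$ scalar channels. Let $A_1,A_2$ be independent $n\times J$ standard Gaussian matrices. Let $f_i=A_iu^\natural+\epsilon_i$, with independent centered isotropic Gaussian noise of positive variance. Almost surely there is an ordering of the channels, determined by $(A_1,A_2,\epsilon_1,\epsilon_2)$, with the following property. For every signal $u^\natural$, all $\lambda,\beta>0$, and every run satisfying (A2) and (A3), the scores are eventually in that order. The ordering is uniformly distributed.*

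*Proof.* The signal translates both sets of minimizers by $u^\natural$, so it cancels from $D$. Almost surely, $D$ has codimension $m=\min(J,2n-J)$ and misses the origin. Its law is invariant under the orthogonal group, which acts transitively on such affine spaces at unit distance from the origin. Up to scale, $D$ therefore has the law of $\{d:Bd=f\}$, where $B\in\mathbb R^{m\times J}$ and $f\in\mathbb R^m$ are independent and standard Gaussian.

Almost surely, the following hold for every set $I$ of $m$ columns and every sign vector $\chi\in\{\pm1\}^m$:

- The matrix $B_I$ is invertible.
- The entries of $B_I^{-1}f$ are nonzero and have distinct absolute values.
- The numbers $|B_j^\top B_I^{-\top}\chi|$, $j\notin I$, are distinct and different from $1$.

The linear program (15) has a basic solution $\bar d_I=B_I^{-1}f$. Its certificate must be $\bar\zeta=B^\top B_I^{-\top}\operatorname{sign}\bar d_I$. Hence $|\bar\zeta_j|<1$ off $I$, the solution is unique, and Theorem 4 applies.

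The channels in $I$ eventually come first, ordered by $|\bar d_j|$. The others follow, ordered by $|\bar\zeta_j|$. This strict ordering depends only on $D$. It is uniform because the law of $D$ is invariant under permutations of the coordinates. ∎

The effect comes from the splitting. For gradient flow on a single network, $\alpha_j^2-\|w_j\|^2$ is a constant $c$, so

$$2\alpha_j^2=c+\sqrt{c^2+4\|u_j\|^2}.$$

With a common $c$, the scores rank the filters by size. By (6), the same formula holds for RARTS with $\theta_j$ in place of $u_j$ and $Q_j+O(1)$ in place of $c$. Filter size thus governs a score only until the accumulated disagreement $Q_j$ overtakes it.

Regularization does not remove the disagreement from the scores. Add $\lambda_1\sum_j|\alpha_j|+\frac{\lambda_2}{2}\|x\|^2$ to $L$, with $\lambda_1>0$. By (3), every equilibrium with $\alpha_j\neq0$ satisfies

$$\lambda_1|\alpha_j|^3=\beta\|v_j-u_j\|^2+\lambda_2\big(\|u_j\|^2+\|v_j\|^2\big). \tag{20}$$

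The size of the filters enters only through the weight decay $\lambda_2$.

## IV. CONCLUSION

We have determined the long-run meaning of the channel scores of RARTS. They grow so as to neutralize the penalty between the two networks, and their squares measure the disagreement that remains. For convex losses, that disagreement solves a group basis pursuit problem exactly. The cause is that the penalty acts on $y-w$, while the losses depend on $u$ and $v$. A penalty on $v-u$ would restore the conservation law of a single network.

Our results on trajectories assume exact gradients, decaying rates and no weight decay. For regularized training we have proved only (20). We have run no experiments, and the finite, regularized runs of [1] lie outside our hypotheses. When a single network minimizes both convex losses, $\Gamma=0$ and our theorems give no ranking. That case remains open, as do constant learning rates and convergence of the filters themselves for nonconvex losses.
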